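# The Computational Price of Consistent Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The predictions of a neural process need not be the conditionals of any joint distribution. We show that, under standard complexity assumptions, removing this defect can be prohibitively expensive for every architecture. Consider Gaussian process classification in the plane with the exponentiated-quadratic or Matérn-5/2 kernel. Measure error in the worst case over data sets of at most $M$ points in a square of side $M$. A Convolutional Conditional Neural Process (ConvCNP) of size $\mathrm{poly}(M/\varepsilon)$ then predicts all log-probabilities to within $\varepsilon$. In contrast, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no model that obeys Bayes' rule and can be evaluated to $M$ digits by polynomial-size circuits achieves error $1/M$. The proof shows that a consistent model can condition on a negative number of observations. For the Matérn kernel on the line, consistency has only polynomial cost. We also obtain a separation at constant error, for posterior means of an additive field under Gaussian noise with given per-pixel variances.

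## 1 Introduction

A neural process (NP; Garnelo et al., 2018) maps a data set directly to predictions at new inputs. Gordon et al. (2020) built translation equivariance into this map and obtained the ConvCNP. Their discussion ends with an unresolved problem. NPs can be made consistent under marginalization for a fixed context set, but they do not define one joint model of context and targets. In particular, the probability that they assign to a sequence of observations depends on its order. Autoregressive deployment (Bruinsma et al., 2023) gives dependent, non-Gaussian predictions but keeps this order dependence.

It is natural to look for an architecture that is as accurate as the ConvCNP and consistent by construction. Such a model would perform exact inference under a learned prior. That prior would only have to be close to the true one, so hardness of exact inference under the true prior does not rule it out. Hardness of approximate inference does not separate the two kinds of model either, because it affects both.

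We prove that such an architecture does not exist in general, if accuracy is required on all contexts and $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. The obstruction already appears for Gaussian process (GP) classification in two dimensions, where every posterior is log-concave and approximate inference is easy. There, *every* consistent model near the truth is hard to evaluate to high precision. Our contributions are as follows.

(i) We show that an accurate, consistent NP for binary labels can estimate marginal likelihoods of data sets with negative multiplicities. This holds for any prior and any architecture.

(ii) For planar GP classification with two standard kernels, we deduce a conditional superpolynomial separation between ConvCNPs and consistent NPs, at inverse-polynomial worst-case error. For the Matérn-5/2 kernel, two is the smallest dimension in which this happens.

(iii) We prove a conditional separation at constant worst-case error for regression of a stationary additive field, when the noise variances are part of the context.

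## 2 Background and Formal Problem Statement

**Notation.** A data point is a pair $z=(x,y)\in\mathbb R^2\times\{\pm1\}$. A data set $Z$ is a finite multiset of data points, and $+$ denotes union of multisets. Let $\mathcal Z_{\le M}$ be the collection of data sets with at most $M$ points and with inputs in $[0,M]^2$. We write $[n]=\{1,\dots,n\}$ and $\ell=\log\cosh$.

**GP classification.** Let $F$ be a centred GP with covariance $k(\|x-x'\|)$, where
$$k(r)=e^{-r^2/2}\quad\text{(EQ)}\qquad\text{or}\qquad k(r)=(1+r+r^2/3)e^{-r}\quad\text{(Matérn-5/2)}.$$
Given $F$, labels are independent with a logistic link. The likelihood, marginal likelihood and predictive distribution are
$$L_Z(F)=\prod_{(x,y)\in Z}\frac{e^{yF(x)}}{2\cosh F(x)},\qquad p(Z)=\mathbb E L_Z(F),\qquad p(z\mid Z)=\frac{p(Z+z)}{p(Z)}.$$

**Prediction maps.** Following Foong et al. (2020), we identify an NP with its prediction map $q$. Whenever $Z+z\in\mathcal Z_{\le M}$, it gives a probability $q(z\mid Z)>0$ of the label of $z$ at the input of $z$. The probabilities of the two labels sum to one. The *error* of $q$ is
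$$\operatorname{err}_M(q)=\sup_{Z+z\in\mathcal Z_{\le M}}\big|\log q(z\mid Z)-\log p(z\mid Z)\big|.$$

**Property 1 (Consistency).** The *defect* of $q$ is
$$\operatorname{def}_M(q)=\sup_{Z+z+z'\in\mathcal Z_{\le M}}\left|\log\frac{q(z\mid Z)\,q(z'\mid Z+z)}{q(z'\mid Z)\,q(z\mid Z+z')}\right|.$$
We call $q$ *consistent* if its defect is zero.

The predictions of any Bayesian model have this property. Conversely, it makes the chain-rule probability of a data set independent of the order of its points. Inputs may be repeated. If $q$ is continuous in the inputs, bounds on its error and defect at distinct inputs extend to repeated ones.

**Definition 1 (Cost).** $\operatorname{cost}_M(q)$ is the size of the smallest Boolean circuit that computes $\log q(z\mid Z)$ to within $2^{-M}$, for all $Z+z\in\mathcal Z_{\le M}$ whose coordinates are multiples of $2^{-M}$.

This measures the cost of evaluating the model's own predictions. Polynomial-size ReLU networks with weights of polynomial bit length have polynomial cost, as do the hidden Markov models used in Proposition 1.

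**ConvCNPs.** We use the architecture of Gordon et al. (2020), without its optional density normalization. Take the grid $\Delta\mathbb Z^2$ and the positive-definite kernel $\psi(x)=\prod_{i=1}^2(1-|x_i|/\Delta)_+$. The encoder forms a density channel and a data channel,
$$\big(h^{(0)}(t),h^{(1)}(t)\big)=\sum_{(x,y)\in Z}(1,y)\,\psi(t-x).$$
A ReLU CNN maps these to values $g(t)$. The prediction at $x$ is $e^{yg(x)}/(2\cosh g(x))$, where $g(x)=\sum_t g(t)\psi(t-x)$.

## 3 The Price of Consistency

A ConvCNP can imitate an approximate inference algorithm, and its small errors on different data sets need not be related. A consistent model must make errors that fit together exactly. As a result, certain alternating sums of its outputs remain accurate even though they involve exponentially large cancellations. We use these sums to solve NP-complete problems.

### 3.1 A Separation for Gaussian Process Classification

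**Theorem 1.** *Consider GP classification in the plane with the EQ or Matérn-5/2 kernel.*

*(i) For every $M$ and $\varepsilon\in(0,1)$, there is a ConvCNP $q$ with $\operatorname{err}_M(q)\le\varepsilon$ whose grid density, number of weights and cost are $\mathrm{poly}(M/\varepsilon)$.*

*(ii) There is $c>0$ such that the following holds for all large $M$. If $q$ is any prediction map with*
$$\operatorname{err}_M(q)\le 1/M\qquad\text{and}\qquad\operatorname{def}_M(q)\le 2^{-M},$$
*then satisfiability of formulas of length at most $M^c$ is decided by a circuit of size $\mathrm{poly}(M)\operatorname{cost}_M(q)$.*

The proof is in Appendix A. The lower bound has three main steps.

(i) Finite differences of marginal likelihoods let a consistent model *subtract* observations that were never made. Consistency is needed only up to size $M$, so the model need not arise from a prior on functions.

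(ii) Adding observations at one input and subtracting them at a nearby input creates a double-well potential for a directional derivative of $F$. The derivative then behaves like a binary spin.

(iii) The GP prior couples neighbouring spins. The directions of the derivatives determine the signs of the couplings, which is enough to encode planar independent set.

**Corollary 1.** *Let $(q_M)$ be prediction maps with $\operatorname{cost}_M(q_M)\le\mathrm{poly}(M)$.*

*(a) If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, there is no $a>0$ such that $\operatorname{err}_M(q_M)\le M^{-a}$ and $\operatorname{def}_M(q_M)\le2^{-M^a}$ for all large $M$.*

*(b) Suppose that satisfiability needs circuits of size $2^{n^{\Omega(1)}}$ at all large lengths $n$. If the $q_M$ are consistent, then $\operatorname{err}_M(q_M)\ge(\log M)^{-O(1)}$ for all large $M$.*

*Proof.* Restrict $q_M$ to $\mathcal Z_{\le m}$ and apply Theorem 1(ii). For (a), take $m=\lfloor M^{\min(a,1)}\rfloor$. For (b), take $m=\lfloor(\log M)^C\rfloor$ with $C$ a large constant. Error at most $1/m$ would then give circuits of size $\mathrm{poly}(M)$ at length $m^c$, contrary to the assumption. ∎

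At polynomial cost, then, a ConvCNP attains any inverse-polynomial error. Under the assumption in (b), a consistent model attains at best inverse-polylogarithmic error. The ConvCNP of Theorem 1(i) has defect at most $4\varepsilon$, so consistency to $O(\log M)$ digits is affordable. By (a), consistency to $M^a$ digits is not.

Some complexity assumption is unavoidable. The number $p(Z)$ is approximated to polynomially many digits by an exponentially long Riemann sum. Hence $p$ itself has polynomial cost if $\#\mathsf P$ has polynomial-size circuits.

### 3.2 The Role of the Dimension

Non-conjugacy alone does not cause the separation.

**Proposition 1.** *For GP classification on the line with the Matérn-5/2 kernel, and inputs in $[0,M]$, there is for every $\varepsilon\in(0,1)$ a consistent $q$ with $\operatorname{err}_M(q)\le\varepsilon$ and $\operatorname{cost}_M(q)\le\mathrm{poly}(M/\varepsilon)$.*

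## 4 Regression and Constant Error

In regression, the ideal CNP reports posterior moments. A weak form of consistency asks only that its predictive means be the posterior means of *some* prior. Even this can be too expensive.

**An additive field.** Let $f(i,j)=a_i-b_j$ on $\mathbb Z^2$, where all $a_i,b_j$ are independent and uniform on $[0,1]$. This field is stationary, and we denote its law by $P$.

**Contexts.** A context assigns to each pixel $x\in[M]^2$ a value $y_x\in\mathbb R$ and a Gaussian noise precision $\lambda_x\in[0,2]$. Precision zero means that the pixel is unobserved. An on-the-grid ConvCNP is a ReLU CNN applied to the channels $\lambda_x$ and $h_x=\lambda_xy_x$, extended by zero. For an integrable prior $Q$ on images, let $m_Q(\lambda,h)$ be the posterior mean.

**Theorem 2.** *(i) For every $M$ and $\varepsilon\in(0,1)$, a ConvCNP of size $\mathrm{poly}(M/\varepsilon)$ approximates $m_P$ to within $\varepsilon$ at every pixel, for every context.*

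*(ii) There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that priors $Q_M$ satisfy $\|m_{Q_M}-m_P\|_\infty\le\varepsilon_0$ for every context. Suppose also that circuits of size $\mathrm{poly}(M,b)$ evaluate $m_{Q_M}$ to $b$ binary digits at contexts with $b$-bit entries. Then $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

The priors $Q_M$ are not assumed to be stationary, bounded or log-concave.

## 5 Related Work and Discussion

**Consistency of NPs.** The problem studied here comes from the discussion of Gordon et al. (2020). Foong et al. (2020) and Markou et al. (2021) distinguish Kolmogorov consistency from consistency with Bayes' rule. Young (2026a) bounds how much a mean-pooled CNP changes when a context point is added. Young (2026b) compares the capacity of NP architectures, including ConvCNP approximations of GP regression on regular grids. These results concern particular architectures, whereas Theorem 1(ii) applies to all of them.

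**Tractable probabilistic models.** Martens and Medabalimi (2014) prove lower bounds for approximation by a restricted class of circuits. The closest result to ours is that of Leland and Choi (2025), who show that approximation by any model with tractable marginals is NP-hard. Their targets encode satisfiability, so approximate inference is already hard for them. Our targets admit efficient approximate inference in every context. We therefore separate approximate inference under the true prior from exact inference under an approximate prior. These two views are compared for sparse GPs by Quiñonero-Candela and Rasmussen (2005).

**Borrowed techniques.** Extracting new quantities from exact counts by interpolation goes back to Valiant (1979), and Broadrick et al. (2025) apply it to tractable models. Lemma 1 makes such an argument robust to replacing the model by any nearby consistent one. Its use of spare observations is in the spirit of finite de Finetti theorems (Diaconis and Freedman, 1980). The passage from independent sets to planar Ising models with fields is due to Barahona (1982). High moments are used to prove hardness of integration by Baldoni et al. (2011). Our upper bounds combine known integration algorithms with standard circuit simulation.

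**Limitations.** The lower bounds concern worst-case error, and their proofs use contexts that are very unlikely under the prior. They do not give a separation in expected training loss. They also leave room for consistent models that can only be sampled, or evaluated to a few digits; the GP classifier itself is one. The upper bounds show that suitable weights exist and say nothing about training. Whether planar GP classification admits consistent models of polynomial cost at arbitrarily small constant error remains open.

## A Theoretical Results and Proofs

Section A.1 shows that a consistent model can estimate likelihoods with negative multiplicities. Section A.2 shows that such estimates are NP-hard for planar GP classification, which proves Theorem 1(ii). Section A.3 constructs the ConvCNP of Theorem 1(i). Sections A.4 and A.5 prove Proposition 1 and Theorem 2.

### A.1 Subtracting Data

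Given inputs $x_1,\dots,x_n$, let $Z_1$ contain one label of each sign at every $x_v$. Put
$$T(F)=4^nL_{Z_1}(F)=\prod_{v=1}^n\operatorname{sech}^2F(x_v)\in(0,1].$$
Up to a constant, $L_{Z_0}T^{-m}$ is the likelihood of the formal data set $Z_0-mZ_1$.

**Lemma 1.** *Let $F$ have any prior, with prediction map $p$. Let $Z_0$ be a data set and let $m,b\ge1$ be integers. Suppose that $M$ exceeds a fixed polynomial in $|Z_0|,n,m,b$, and that all inputs lie in $[0,M]^2\cap2^{-M}\mathbb Z^2$. If $\operatorname{err}_M(q)\le1/M$ and $\operatorname{def}_M(q)\le2^{-M}$, then an algorithm using $\mathrm{poly}(M)$ time and calls to the circuit for $q$ outputs a number $I$ with*
$$\tfrac18\,\mathbb E\big[L_{Z_0}T^{-m}\mathbf 1\{T\ge\tfrac12\}\big]-2^{-b}\le I\le4\,\mathbb E\big[L_{Z_0}T^{-m}\big]+2^{-b}.\tag{1}$$

*Proof.* For a list of at most $M$ inputs, the chain rule applied to $q$ defines a law $\Pr_q$ on the labels. The error bound gives
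$$e^{-1}\le\Pr_q(\mathbf y)/\Pr_p(\mathbf y)\le e\quad\text{for every label sequence }\mathbf y.\tag{2}$$

Let $\hat q(Z)$ be the chain-rule probability of $Z$, computed from the circuit in any one order, with rounding error at most $2^{-M}$. Reordering a list takes at most $M^2$ adjacent swaps, each of which changes log-probabilities by at most $2^{-M}$. We may therefore move any sublist to the front and sum out the other labels. This gives
$$\big|\Pr_q(\text{a given sublist has prescribed labels})-\hat q(Z)\big|\le M^32^{-M},\tag{3}$$
where $Z$ is the labelled sublist.

Set $D=6m$. For $0\le j\le D$, the algorithm computes
$$S_j=\sum_{i=0}^j\binom ji2^{j-i}(-4^n)^i\,\hat q(Z_0+iZ_1).$$
We claim that, with $B_j=\mathbb E[L_{Z_0}(2-T)^j]$,
$$\tfrac14B_j-2^{-b}\le S_j\le4B_j+2^{-b}.\tag{4}$$

To prove this, consider a long list that is used only in the analysis. It starts with the inputs of $Z_0$. For each $i\in[D]$ and $v\in[n]$, it then contains $K$ fresh ordered pairs of copies of $x_v$. Let $Y$ indicate that the initial labels are those of $Z_0$. Let $\hat T_{iv}$ be four times the fraction of pairs in block $(i,v)$ labelled $(+1,-1)$, and put $\hat T_i=\prod_v\hat T_{iv}$.

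For $U\subseteq[D]$, the variable $Y\prod_{i\in U}\hat T_i$ is $4^{n|U|}$ times an average of indicators. Each indicates that a certain sublist is labelled as $Z_0+|U|Z_1$. Expanding the product below and using (3) therefore gives
$$\Big|S_j-\mathbb E_q\Big[Y\prod_{i\le j}(2-\hat T_i)\Big]\Big|\le(2+4^n)^DM^32^{-M}.\tag{5}$$

Under $p$ and given $F$, the variable $\hat T_{iv}$ has mean $\operatorname{sech}^2F(x_v)$. Let $\mathcal G$ be the event that every $\hat T_{iv}$ is within $\theta=1/(8nD)$ of this mean. Hoeffding's inequality gives
$$\Pr_p(\mathcal G^c)\le2nD\,e^{-K\theta^2/8}.$$
On $\mathcal G$ we have $|\hat T_i-T|\le(1+\theta)^n-1\le1/(4D)$. Since $2-T\ge1$, it follows that on $\mathcal G$
$$\tfrac34(2-T)^j\le\prod_{i\le j}(2-\hat T_i)\le e^{1/4}(2-T)^j.$$
Everywhere, both this product and $(2-T)^j$ are at most $4^{nD}$ in absolute value.

Now write the expectation in (5) as an expectation under $p$, weighted by the ratio in (2), and split it along $\mathcal G$. Since $\mathbb E_p[Y\mid F]=L_{Z_0}$, it lies between $\frac3{4e}B_j$ and $e^{5/4}B_j$, up to an additive error of $4\cdot4^{nD}\Pr_p(\mathcal G^c)$. Some $K=O(n^2D^2(nD+b))$ makes this error at most $2^{-b-1}$. For polynomially large $M$, the list has length at most $M$ and the right side of (5) is at most $2^{-b-1}$. This proves (4).

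Finally, output
$$I=\sum_{j=0}^Dc_jS_j,\qquad c_j=\binom{m+j-1}{j}2^{-m-j}.$$
The $c_j$ are positive and sum to at most one. Moreover,
$$\sum_{j=0}^Dc_j(2-T)^j=T^{-m}\Pr(X\le D),$$
where $X$ counts the failures before the $m$th success in trials with success probability $T/2$. If $T\ge1/2$, then $\mathbb EX\le3m$, so $\Pr(X\le D)\ge1/2$ by Markov's inequality. Summing (4) gives (1). ∎

### A.2 Encoding Graphs in a Gaussian Process

We use two published facts. Computing the independence number $\alpha(G)$ of a planar graph of maximum degree three is NP-hard (Garey and Johnson, 1977). Such a graph can be drawn in polynomial time in a square grid of polynomial size, with its edges as internally disjoint grid paths (Tamassia and Tollis, 1989).

**Lemma 2.** *Let $F$ be the planar GP with either kernel. From a planar graph $G$ of maximum degree three, one can construct in polynomial time $Z_0$, $x_1,\dots,x_n$, $m$ and $b$, such that $\alpha(G)$ is computable in polynomial time from any $I$ satisfying (1). All counts and coordinates are polynomially bounded. The coordinates are nonnegative and dyadic, with polynomially bounded denominators.*

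*Proof.* Constants in $O(\cdot)$, and the constants $c,C>0$, are absolute.

**Step 1: the grid graph.** Scale the drawing of $G$ by two. The result is an *induced* subgraph $H$ of $\mathbb Z^2$ that subdivides $G$. Place it at positive coordinates, and let $n$ be its number of vertices. By adding isolated vertices to $G$, we may assume that $n$ is large.

On each path that represents an edge of $G$, give one edge the sign $\sigma=+1$ and all other edges the sign $\sigma=-1$. Choose directions $d_v\in\{\pm1\}^2$ such that
$$d_{v,1}d_{w,1}=\sigma_{vw}\ \text{ on horizontal edges},\qquad d_{v,2}d_{w,2}=\sigma_{vw}\ \text{ on vertical edges}.$$
This is possible because the horizontal edges form disjoint paths, as do the vertical edges.

**Step 2: the couplings.** Put $\nu=-2k''(0)\in\{2,2/3\}$ and
$$\omega(r)=\sup_{s\ge r}\big(|k(s)|+|k'(s)|+|k''(s)|\big).$$
Take $\rho=\lceil C\sqrt{\log n}\rceil$ for the EQ kernel and $\rho=\lceil C\log n\rceil$ for the Matérn kernel. Let $\kappa=k''(\rho)/(2\nu)$. The two second derivatives are $(r^2-1)e^{-r^2/2}$ and $(r^2-r-1)e^{-r}/3$. For large $C$, they give
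$$n^{-O(1)}\le\kappa\le\frac1n,\qquad\frac{|k'(\rho)|}{\rho}\le\frac{k''(\rho)}2,\qquad\omega(\rho)^2+\omega(\sqrt2\rho)\le\frac\kappa{n^4}.\tag{6}$$

For a small $\delta\le\kappa/n^4$, fixed in Step 5, define $a_v,u_v,r_v$ by
$$F(\rho v)=a_v,\qquad F(\rho v+\delta d_v)=a_v+u_v,\qquad F(\rho v+2\delta d_v)=a_v+2u_v+r_v.$$
The function $\bar k(x)=k(\|x\|)$ has bounded derivatives up to order four. Hence $\operatorname{Var}r_v=O(\delta^4)$ and
$$\operatorname{Cov}(u_v/\delta,u_w/\delta)=-d_v^\top\nabla^2\bar k(\rho v-\rho w)\,d_w+O(\delta).$$

For edges $vw$ of $H$, put $J_{vw}=d_v^\top\nabla^2\bar k(\rho v-\rho w)d_w/\nu$. Set all other entries of $J$ to zero. By the choice of directions, $\nu J_{vw}=\sigma_{vw}k''(\rho)\pm k'(\rho)/\rho$, so
$$\kappa\le\sigma_{vw}J_{vw}\le3\kappa.$$

Write the covariance of $(a,u/(\delta\sqrt\nu))$ as $\Sigma=\mathrm{Id}+E$. Every entry of $E$ is $O(\omega(\rho)+\delta)$. Since $H$ is induced, its non-adjacent vertices are at distance at least $\sqrt2$. Thus every entry of $E_{uu}+J$ is $O(\omega(\sqrt2\rho)+\delta)$. The Neumann series and (6) show that both $(\Sigma^{-1})_{uu}$ and $(\Sigma_{uu})^{-1}$ have the form
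$$\mathrm{Id}+J+R,\qquad\|R\|=O(\kappa/n^2).\tag{7}$$

**Step 3: the spin system.** For $s\in\{\pm1\}^n$, define
$$\mathcal H(s)=\sum_{\sigma_{vw}=-1}|J_{vw}|(1-s_vs_w)+\sum_{\sigma_{vw}=+1}J_{vw}(1+s_v)(1+s_w)-\kappa\sum_{v\in G}(1+s_v).$$
The first two sums run over edges of $H$, and the last over the original vertices of $G$.

Each vertex of $G$ with spin $+1$ earns $2\kappa$. Each edge of $G$ with both ends $+1$ costs at least $2\kappa$ somewhere on its path. Deleting one end of each such edge leaves an independent set, so $\mathcal H\ge-2\kappa\alpha(G)$. Equality is attained by taking a maximum independent set and copying spins along the negative edges. Hence
$$\min\mathcal H=-2\kappa\alpha(G).$$
Write $\mathcal H(s)=\frac12s^\top Js+\xi^\top s+\xi_0$, where $|\xi_v|\le10\kappa$.

**Step 4: the double well.** Put $\tau=1/(10n)$, $\eta=\operatorname{artanh}\tau$ and $\lambda=4/(1+\tau^2)$. Let
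$$W(u)=\lambda\ell(u)-\ell(2u)-w_0,$$
with $w_0$ chosen so that $W(\eta)=0$. Then
$$W'(u)=\frac{4\tanh u\,(\tanh^2u-\tau^2)}{(1+\tau^2)(1+\tanh^2u)}.$$
Thus $W$ is even, decreases on $[0,\eta]$ and increases afterwards. On $[\eta/2,2\eta]$ we have $|W'(u)|\ge c\eta^2|u-\eta|$. With $\zeta=\kappa/n^2$, it follows that $W\ge0$ and
$$W(u)\ge c\zeta^2\eta^4\quad\text{whenever }\big||u|-\eta\big|\ge\zeta\eta.\tag{8}$$

Let $\beta=\eta\xi/\nu$ and $\gamma=2\kappa\eta^2/\nu$, and put
$$\mathcal Q(u)=\frac{u^\top(\mathrm{Id}+J)u}{2\nu}+\beta^\top u.$$
By Step 3,
$$\mu:=\min_s\mathcal Q(\eta s)=\frac{\eta^2}\nu\Big(\frac n2-\xi_0\Big)-\gamma\,\alpha(G).\tag{9}$$
It therefore suffices to estimate $\mu$ to within $O(\gamma/n)$. Note that $|\mu|=O(n\eta^2)\le1$.

Choose a polynomially bounded multiple $A$ of $100n^2+1$ with $A\ge n^2/(\zeta\eta)^2$. Then $\lambda A$ is an integer. For any $R$ as in (7) and every $u\in\mathbb R^n$,
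$$\mathcal E(u):=\mathcal Q(u)+\frac{u^\top Ru}{2\nu}+A\sum_vW(u_v)\ge\mu-O(\gamma/n).\tag{10}$$
Indeed, if $\|u-\eta s\|_\infty\le\zeta\eta$ for some $s$, the first two terms equal $\mathcal Q(\eta s)+O(\gamma/n)$. Otherwise (8) makes the last term at least $cn^2\eta^2$. The first two terms are always at least $-O(\|\beta\|^2)\ge-O(n\eta^2)$, so in that case $\mathcal E(u)\ge\mu$.

**Step 5: the data.** Choose a polynomially bounded integer $A'\ge n^2A^2/\gamma$. Let $1/\delta$ be a power of two within a factor of two of $(nA')^4$, and put $N=\delta^{-2}$. Round each $\beta_v$ to a multiple of $2/N$. This changes (9) and (10) only by $O(\gamma/n)$, which we absorb below.

For each vertex $v$, the data set $Z_0$ contains:

- $A'N$ labels at $\rho v$, with sum zero;
- $\lambda AN$ labels at $\rho v+\delta d_v$, with sum $-N\beta_v$.

Take $x_v=\rho v+2\delta d_v$ and $m=AN/2$. Then
$$L_{Z_0}T^{-m}=2^{-|Z_0|}e^{-NnAw_0}e^{-N\Psi},\tag{11}$$
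where
$$\Psi=\sum_v\Big[A'\ell(a_v)+\beta_v(a_v+u_v)+A\lambda\ell(a_v+u_v)-A\ell(a_v+2u_v+r_v)-Aw_0\Big].$$
Since $\ell$ is 1-Lipschitz,
$$\Big|\Psi-\sum_v\big[A'\ell(a_v)+\beta_vu_v+AW(u_v)\big]\Big|\le A\sum_v\big(6|a_v|+|r_v|\big).\tag{12}$$
Let $\mathcal B=\{\max_v|r_v|>\sqrt\delta\}$. Gaussian tail bounds give $\Pr(\mathcal B)\le2ne^{-cN/\delta}$.

**Step 6: the upper estimate.** The inequality $\ell(a)\ge\min(a^2,|a|)/4$ gives $A'\ell(a)-6A|a|\ge-36A^2/A'$. Hence (12) implies
$$\Psi\ge\beta^\top u+A\sum_vW(u_v)-A\sum_v|r_v|-36\gamma/n.\tag{13}$$
The variables $u_v$ and $r_v$ are Gaussian with standard deviations $O(\delta)$. So (13) gives $\mathbb Ee^{-2N\Psi}\le e^{O(n^2A^2N)}$. By Cauchy–Schwarz and the choice of $\delta$,
$$\mathbb E[e^{-N\Psi}\mathbf 1_{\mathcal B}]\le e^{-N}\le e^{-N\mu}.$$

Off $\mathcal B$, the last two terms of (13) are $O(\gamma/n)$. By (7), the density of $u$ is at most
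$$(C/\delta)^n\exp\big(-Nu^\top(\mathrm{Id}+J+R)u/(2\nu)\big).$$
Also,
$$\int e^{-N\mathcal E}\le e^{-(N-1)\min\mathcal E}\int e^{-\mathcal E}\le e^{-(N-1)\min\mathcal E+O(n)}.$$
Since $n\log N\le N\gamma/n$, these bounds and (10) give
$$\mathbb Ee^{-N\Psi}\le\exp\big(-N\mu+O(N\gamma/n)\big).\tag{14}$$

**Step 7: the lower estimate.** Let $s$ minimize $\mathcal H$. Consider the box on which $|a_v|\le\delta$ and $|u_v-\eta s_v|\le\delta$ for all $v$. In the coordinates $(a,u/(\delta\sqrt\nu))$, it has volume at least $(c\delta)^n$. By (7), the negative log-density on it is
$$N\eta^2s^\top(\mathrm{Id}+J+R)s/(2\nu)+O(n/\delta).$$
Its probability is therefore at least
$$\exp\big(-N\eta^2s^\top(\mathrm{Id}+J)s/(2\nu)-O(N\gamma/n)\big),$$
which exceeds $2\Pr(\mathcal B)$.

On the box and off $\mathcal B$, we have $|F(x_v)|\le3\eta$, so $T\ge1-9n\eta^2\ge1/2$. On the same event, (12) gives
$$\Psi\le\eta\beta^\top s+O(nA'\sqrt\delta)\le\eta\beta^\top s+O(\gamma/n).$$
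Hence
$$\mathbb E\big[e^{-N\Psi}\mathbf 1\{T\ge\tfrac12\}\big]\ge\exp\big(-N\mu-O(N\gamma/n)\big).\tag{15}$$

Take $b=|Z_0|+\lceil CNnA\rceil$, so that $2^{-b}$ is negligible in (1). By (11), (14) and (15), the number $\log I$ determines $\mu$ to within $O(\gamma/n)$. Rounding in (9) yields $\alpha(G)$. All parameters are polynomially bounded, and all real constants used can be computed to the required precision in polynomial time. ∎

**Proof of Theorem 1(ii).** Reduce a formula to planar independent set and apply Lemma 2. If the formula has length at most $M^c$, with $c$ small enough, the resulting instance meets the requirements of Lemma 1. Replace each call made by that algorithm with a copy of the circuit for $q$. ∎

### A.3 Constructing the ConvCNP

We use the following result on log-concave integration (Applegate and Kannan, 1991; Lovász and Vempala, 2006). Let $\Lambda$ be a concave, $K$-Lipschitz function of $d$ variables that can be evaluated in polynomial time. Then the integral of $e^\Lambda$, over $[0,1]^d$ or against the standard Gaussian measure, can be estimated within a factor $1+\varepsilon$ in randomized time $\mathrm{poly}(d,K,1/\varepsilon)$.

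**Lemma 3.** *Let $\Phi$ be a function on a box in $[-K,K]^d$ with integer corners. Suppose that it is bounded by $K$ and is $K$-Lipschitz in the supremum norm. Suppose also that a randomized algorithm approximates $\Phi$ at rational points to within $\varepsilon$, with probability $3/4$, in time polynomial in $d,K,1/\varepsilon$ and the input length. Then a ReLU network with size and weight bit length $\mathrm{poly}(d,K,1/\varepsilon)$ approximates $\Phi$ uniformly to within $3\varepsilon$.*

*Proof.* Take a dyadic mesh $\theta\le\varepsilon/(2K)$ of inverse-polynomial size. The number of mesh points is at most exponential in a polynomial. By taking medians and a union bound, we can fix one random seed that works at all of them (Adleman, 1978). This gives a Boolean circuit, and ReLU units simulate its gates exactly on binary inputs.

It remains to read a real input $x$. For each shift $i\in\{0,\dots,S-1\}$, compare every coordinate with the thresholds $(j+i/S)\theta$, using ReLU ramps of width $\theta/(2S)$. Each coordinate lies on a ramp for at most one shift. So for all but $d$ shifts, the comparisons are binary and specify a mesh point within $2\theta$ of $x$. Run the circuit for each shift, clip its output to $[-K,K]$, and average. It suffices to take $S\ge2dK/\varepsilon$. ∎

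**Proof of Theorem 1(i).** On any finite set of inputs, write $F(x)=\langle\phi_x,w\rangle$ with $w$ standard Gaussian. For both kernels, $\|\phi_x\|=1$ and $\|\phi_x-\phi_{x'}\|\le\|x-x'\|$.

Let $\Lambda$ be concave and $K$-Lipschitz, and tilt the law of $w$ by $e^\Lambda$. Integration by parts shows that the mean of $w$ is the mean of $\nabla\Lambda$. The Brascamp–Lieb inequality bounds its covariance by the identity. Thus $\mathbb E|\langle\phi,w\rangle|\le(K+1)\|\phi\|$ under the tilted law. For two such functions, differentiating along the segment between them gives
$$|\Lambda-\Lambda'|\le\sum_j|\langle\phi_j,w\rangle|\quad\Longrightarrow\quad\big|\log\mathbb Ee^\Lambda-\log\mathbb Ee^{\Lambda'}\big|\le(K+1)\sum_j\|\phi_j\|.\tag{16}$$

Fix a grid point $t$, and consider the patch of grid points $t'$ with $\|t'-t\|_\infty\le M+1$. For channel values $h^{(0)}\in[0,M]$ and $h^{(1)}\in[-M,M]$ on the patch, define
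$$\Lambda_y=yF(t)-\ell(F(t))+\sum_{t'}\Big[h^{(1)}(t')F(t')-h^{(0)}(t')\,\ell(F(t'))\Big],\qquad\Phi(h)=\frac12\log\frac{\mathbb Ee^{\Lambda_{+1}}}{\mathbb Ee^{\Lambda_{-1}}}.$$
By stationarity, $\Phi$ does not depend on $t$. By (16), it has Lipschitz constant $\mathrm{poly}(M/\Delta)$, and $\Phi(0)=0$. Log-concave integration and Lemma 3 give a polynomial-size network that approximates $\Phi$ to within $\varepsilon/4$. Applying this network to every patch defines a CNN.

Now let $h$ encode $Z$, and let the target $x$ satisfy $\|x-t\|_\infty\le\Delta$. The grid translates of $\psi$ sum to one. Hence $\Lambda_y$ and $\log L_{Z+(x,y)}$ are both $2M$-Lipschitz in $w$. Apart from a constant independent of $y$, they differ by at most
$$2|F(t)-F(x)|+2\sum_{(x',y')\in Z}\sum_{t'}\psi(t'-x')\,|F(t')-F(x')|.$$
By (16), $\Phi(h)$ is within $O(M^2\Delta)$ of half the true log-odds at $x$. Take $\Delta$ dyadic and of order $\varepsilon/M^2$, so that this error is at most $\varepsilon/4$.

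The value $g(x)$ is a convex combination of outputs at such grid points $t$. The log-probabilities are 2-Lipschitz in $g(x)$, so $\operatorname{err}_M(q)\le\varepsilon$. Exact rational arithmetic evaluates $g(x)$ at polynomial cost. ∎

### A.4 Proof of Proposition 1

The process $X=(F,F',F'')$ is a stable, stationary Gauss–Markov process (Hartikainen and Särkkä, 2010). On a grid of mesh $\Delta$, it satisfies $X_{j+1}=BX_j+\xi_j$. The innovations $\xi_j$ are independent, and $\sup_j\|B^j\|$ is bounded independently of $\Delta$.

Let $\pi$ round to the nearest point of $\theta\mathbb Z^3\cap[-2K,2K]^3$. Define a finite Markov chain by
$$\tilde X_0=\pi(X_0),\qquad\tilde X_{j+1}=\pi(B\tilde X_j+\xi_j).$$
Let $\tilde F(x)$ be the first coordinate of $\tilde X_{\lfloor x/\Delta\rfloor}$, and put $q(Z)=\mathbb EL_Z(\tilde F)$. The associated prediction map is consistent.

By Gaussian concentration, $\sup_{[0,M]}\|X\|\le K$ except with probability $O(Me^{-cK^2})$. On this event, and for $\theta M/\Delta$ small, induction on $j$ gives $\|\tilde X_j-X_j\|=O(\theta M/\Delta)$. Consequently,
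$$|\log L_Z(\tilde F)-\log L_Z(F)|=O(MK\Delta+\theta M^2/\Delta).$$

Likelihoods are at most one, and Jensen's inequality gives $p(Z)\ge e^{-2M}$. Take $K=CM/\varepsilon$, and then take $\Delta$ and $\theta$ polynomially small. We obtain $|\log q(Z)-\log p(Z)|\le\varepsilon/2$ on $\mathcal Z_{\le M}$, and hence $\operatorname{err}_M(q)\le\varepsilon$.

The chain has polynomially many states and steps. With its initial and transition probabilities stored to polynomially many digits, the forward algorithm evaluates $q$ at polynomial cost. ∎

### A.5 Proof of Theorem 2

**Proof of (i).** The patch of side $2M-1$ centred at a target pixel $x$ contains the whole context. Let $w$ list the variables $a_i,b_j$ of this patch. Their posterior density on the unit cube is proportional to $e^{r^\top w-U(w)}$. Here $r$ consists of signed row and column sums of $h$, and
$$U=\tfrac12\sum_{i,j}\lambda_{ij}(a_i-b_j)^2$$
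is convex, with partial derivatives bounded by $4M$. Let $\Pi_r$ be the product measure on the cube with density proportional to $e^{r^\top w}$. Then
$$2+m_{P,x}=\frac{\mathbb E_{\Pi_r}[(2+f(x))e^{-U}]}{\mathbb E_{\Pi_r}[e^{-U}]}.$$

If $|r_i|\ge K$, the distance of $w_i$ from its favoured endpoint is, under $\Pi_r$, stochastically dominated by an exponential variable of rate $K$. For $K\ge CM^2$, replacing all such coordinates by their endpoints changes both expectations by a factor $1+O(M^2/K)$. Therefore clipping $r$ to $[-K,K]$ changes the mean by $O(M^2/K)$.

Take $K$ of order $M^2/\varepsilon$. A convolutional layer followed by ReLUs computes the clipped vector. The mean is Lipschitz in $(\lambda,r)$ with a polynomial constant, because its partial derivatives are covariances of bounded variables. Both integrands above are log-concave, so Lemma 3 applies. ∎

**Proof of (ii).** There is a constant $\gamma_0>0$ such that estimating the maximum cut $\chi$ of a cubic graph on $n$ vertices to within $\gamma_0n$ is NP-hard (Berman and Karpinski, 1999; Alimonti and Kann, 2000). Given such a graph, take $M=n$, and write $Q=Q_M$ and $\varepsilon=\varepsilon_0\le1$.

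Let $B$ consist of the $3n$ pixels $(i,j)$ for which $ij$ is an edge, together with the $n$ diagonal pixels. Consider the context with precision one and value zero on $B$. Let $P'$ and $Q'$ be the two posterior laws of $f|_B$.

The gradients of their log-Laplace transforms are posterior means for other contexts on $B$. Integrating the accuracy bound gives
$$\big|\log\mathbb E_{Q'}e^{\langle h,f\rangle}-\log\mathbb E_{P'}e^{\langle h,f\rangle}\big|\le\varepsilon\|h\|_1\qquad(h\in\mathbb R^B).\tag{17}$$
The support $\mathcal K$ of $P'$ is compact and convex. Sending $h$ to infinity along rays compares support functions, and shows that
$$\operatorname{supp}Q'\subseteq\mathcal K+[-\varepsilon,\varepsilon]^B.\tag{18}$$

For an integer constant $C\ge1$, define
$$V(f)=\sum_{(i,j)\in B,\ i\ne j}f(i,j)^2-C\sum_if(i,i)^2.$$

*The value of $V$ is never much above $2\chi$.* On $\mathcal K$ we have $f(i,j)=a_i-a_j+f(j,j)$, and hence $f(i,j)^2\le(a_i-a_j)^2+2|f(j,j)|$. By convexity, the terms $(a_i-a_j)^2$ sum to at most $2\chi$. Since $6|t|-Ct^2\le9/C$, (18) gives
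$$V\le2\chi+9n/C+O(C\varepsilon n)\qquad Q'\text{-almost surely}.\tag{19}$$

*The value of $V$ is sometimes close to $2\chi$.* Let $s\in\{0,1\}^n$ be a maximum cut, and put $h_{ij}=s_i-s_j$ on $B$. Then $\|h\|_1=2\chi\in[n,3n]$.

The posterior density relative to $P$ is at least $e^{-2n}$. So with $P'$-probability at least $(\varepsilon/e)^{2n}$, every $a_i$ and $b_i$ is within $\varepsilon$ of $s_i$. On this event $\langle h,f\rangle\ge2\chi(1-2\varepsilon)$. For a large constant $\theta=\theta(\varepsilon)$, (17) gives
$$\mathbb E_{Q'}e^{\theta\langle h,f\rangle}\ge(\varepsilon/e)^{2n}e^{2\theta\chi(1-3\varepsilon)}\ge2e^{2\theta\chi(1-4\varepsilon)}.$$
By (18), $\langle h,f\rangle\le2\chi(1+\varepsilon)$ almost surely under $Q'$. The event $\langle h,f\rangle\ge2\chi(1-4\varepsilon)$ therefore has $Q'$-probability at least $e^{-15\theta\varepsilon n}$.

On this event, $f$ is within $\varepsilon$ of some $f^\circ\in\mathcal K$, generated by $(a,b)$, with
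$$\sum_{(i,j)\in B,\ s_i\ne s_j}\big(|a_i-s_i|+|b_j-s_j|\big)=2\chi-\langle h,f^\circ\rangle\le15\varepsilon n.$$
Every vertex meets a cut edge, since the cut is maximum. Thus $\|a-s\|_1+\|b-s\|_1\le15\varepsilon n$, and
$$Q'\big(V\ge2\chi-O(C\varepsilon n)\big)\ge e^{-15\theta\varepsilon n}.\tag{20}$$

Put $X=4C+V/n$, which lies in $[0,4C+12]$, and let $D=n^2$. By (19) and (20),
$$\Big|(\mathbb E_{Q'}X^D)^{1/D}-4C-2\chi/n\Big|\le9/C+O(C\varepsilon)+o(1).$$
Choose $C$ large and then $\varepsilon_0$ small, so that the right side is below $\gamma_0$ for large $n$. It remains to compute this moment from posterior means.

*Computing the moment.* Write $V=\sum_xc_xf(x)^2$. For small $t$, the context on $B$ with precisions $1-2tc_x/n$ and zero values tilts $Q'$ by $e^{tX}$. The mean of $X$ under this law is
$$g(t)=4C+\frac1n\sum_{x\in B}c_x\Big(m_{Q,x}^2+\frac{\partial m_{Q,x}}{\partial h_x}\Big).$$
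By (18), the second derivatives of $m_Q$ in $h$ are bounded on $B$. Difference quotients therefore give $g(t)$ to any polynomial number of digits.

The derivative $g^{(j)}(t)$ is the $(j+1)$th cumulant of a bounded variable, so it is at most $2^{\mathrm{poly}(j)}$ in absolute value. A $j$th difference quotient with step $2^{-b}$ thus gives $g^{(j)}(0)$ to within $2^{\mathrm{poly}(j)-b}$. It needs only $O(jb)$ digits of $g$. Finally,
$$\mathbb E_{Q'}X^{i+1}=\sum_{j=0}^i\binom ijg^{(j)}(0)\,\mathbb E_{Q'}X^{i-j}.$$
Up to order $D$, this recursion amplifies errors by at most $2^{\mathrm{poly}(D)}$. Polynomial-size circuits therefore compute $\mathbb E_{Q'}X^D$ to within one. Since this moment is at least $4^D$ for large $n$, they estimate $\chi$ to within $\gamma_0n$. Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎
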